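# Optimal Updating Times and Unavoidable Links in Switching Control of Time-Varying Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Razeghi-Jahromi, Manaffam, Seyedi and Vosoughi stabilize a network of $N$ linear time-varying subsystems with norm-bounded, piecewise constant gains, certified by block-diagonal quadratic Lyapunov functions. With unit gain bounds, their stated guarantee on the updating time has order $N^{-2}$, and their switching rule guarantees order $N^{-1}$. We determine how far this can be improved.

Suppose that the subsystem dimensions, the plant matrices and their derivatives, the local gains, the Lyapunov matrices, and the pseudoinverses of the input and output matrices are bounded independently of $N$. Then every feasible design with margin $\gamma$ and degree $D$ can be retuned to stay certified for a time of order $\gamma/\sqrt D$. The retuning adds no link and respects the same gain bounds. Plant networks of degree three show that this order is optimal for piecewise constant block-diagonal certificates.

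Even with degree three, unit gain bounds and a size-independent margin, these certificates can require 99% of all possible links. Finally, without the bound on the pseudoinverses, the order $N^{-1}$ is optimal in the worst case among all stabilizing piecewise constant gains within unit bounds, certified or not.

## I. Introduction

A networked control system (NCS) involves two graphs. The *plant network* records which subsystems interact physically, and the *control network* records which controllers exchange information. If the plants vary in time and the gains are held between updates, a design has two costs: its number of links and its rate of updates.

Work on the first cost falls into two groups. The first constructs sparse controllers for time-invariant plants, by sparsity-promoting optimization [3] or by exploiting the spatial decay of optimal gains and responses [4]–[6]. For example, truncated linear-quadratic regulators are near-optimal on graphs of subexponential growth [5]. These results do not prescribe a bound for each link gain. The second group proves limitations, such as the tradeoffs between sparsity and performance in consensus networks [7].

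The second cost is related to the frozen-time analysis of slowly varying systems [8]. The closest work to ours is [1], which extends [2] and treats both costs. At each update it solves linear matrix inequalities (LMIs) with bounded gains, removes links, and computes how long the gains may be held. We know of no later improvement of its dependence on the network size, and of no matching lower bound. This leaves the question: *how often must a large network update its gains, and how many links must it keep?*

In this paper we first lengthen the updating time of [1] from order $\gamma/D$ to order $\gamma/\sqrt D$, where $\gamma$ is the LMI margin and $D$ is the degree of the control network (Theorem 1). The result needs size-independent bounds on the data, including the pseudoinverses of the input and output matrices. It allows arbitrary topologies and arbitrary coupling gain bounds.

We then prove three lower bounds, all on plant networks of degree three.

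- Block-diagonal certificates can require almost all links (Theorem 2). The algorithm of [1] assumes that links outside the plant network are never needed, so that assumption is false.
- For piecewise constant block-diagonal certificates, Theorem 1 has the optimal order (Theorem 3).
- Without the pseudoinverse bound, there are plants on which no stabilizing sample-and-hold gains within the bounds beat the switching rule of [1] by more than a factor of 32 (Theorem 4).

Some of the tools are classical. We complete squares as in robust stabilization [9], use the Poincaré inequality for expanders as in metric embedding [10], and use sign matrices of small norm as in the theory of Schur multipliers [11]. The main new steps are a damping term that lives on the existing links (Lemma 1) and plants that force large gain matrices whatever Lyapunov blocks are chosen.

## II. Notation and Problem Definition

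*1) Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. The pseudoinverse of $X$ is $X^+$, and $\operatorname{He}X=X+X^T$. The all-ones vector and matrix are $\mathbf 1$ and $J$, and $\Pi_0=I-J/N$. Subscripts $i,j,l$ index subsystems.

*2) Problem Definition:* As in [1], the plants are

$$\dot x_i=A_i(t)x_i+B_i(t)u_i+\sum_{j\ne i}H_{ij}(t)x_j,\qquad y_i=C_i(t)x_i,\tag{1}$$

with $x_i\in\mathbb R^{n_i}$. In stacked form, $A,B,C$ are block diagonal. The controller is

$$\dot{\hat x}=(A+H)\hat x+Bu+(M+O)(C\hat x-y),\qquad u=(K+L)\hat x.$$

The local gains $K,M$ are block diagonal, and the coupling gains $L,O$ have zero diagonal blocks. With $e=\hat x-x$,

$$\dot x=\mathcal A(t)x+B(t)(K+L)e,\qquad \dot e=\hat{\mathcal A}(t)e,\tag{2}$$

where $\mathcal A=A+H+B(K+L)$ and $\hat{\mathcal A}=A+H+(M+O)C$.

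The gains are constant on intervals $[t_k,t_{k+1})$, where $t_k\to\infty$. The *updating times* are $T_k=t_{k+1}-t_k$. The gains must obey

$$\|K_i\|\le\kappa_i,\quad\|M_i\|\le\mu_i,\quad\|L_{ij}\|\le\iota_{ij},\quad\|O_{ij}\|\le\omega_{ij}.\tag{3}$$

An ordered pair $(i,j)$ is a *link* if $L_{ij}\ne0$ or $O_{ij}\ne0$. The control network has *degree at most $D$* if each subsystem has at most $D$ incoming and $D$ outgoing links. We always take $D\ge1$.

Constant gains are *certified* on an interval if there are constant block-diagonal $P,\hat P\succ0$ and $\boldsymbol\beta=\operatorname{diag}(\beta_iI_{n_i})\succeq0$ such that, throughout the interval,

$$\operatorname{He}[P(\mathcal A(t)+\boldsymbol\beta)]\preceq0,\qquad \operatorname{He}[\hat P(\hat{\mathcal A}(t)+\boldsymbol\beta)]\preceq0.\tag{4}$$

By [1, Theorem 2], system (2) is globally asymptotically stable if (4) holds on every interval with a fixed $\boldsymbol\beta\succ0$, the sequences $P_k,\hat P_k$ are nonincreasing and uniformly positive definite, and $\inf_kT_k>0$.

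The design uses block-diagonal variables $Z,\hat P\succ0$ and $W,\hat W$, and variables $Y,\hat Y$ with zero diagonal blocks. Put

$$F(t)=(A+H+\boldsymbol\beta)Z+B(W+Y),\qquad \hat F(t)=\hat P(A+H+\boldsymbol\beta)+(\hat W+\hat Y)C.$$

A *feasible point at $t_k$ with margin $\gamma>0$* is a solution of

$$\begin{aligned}
\operatorname{He}F(t_k)&\preceq-\gamma I,&\operatorname{He}\hat F(t_k)&\preceq-\gamma I,\\
\|W_i\|&\le\kappa_i\lambda_{\min}(Z_i),&\|\hat W_i\|&\le\mu_i\lambda_{\min}(\hat P_i),\\
\|Y_{ij}\|&\le\iota_{ij}\lambda_{\min}(Z_j),&\|\hat Y_{ij}\|&\le\omega_{ij}\lambda_{\min}(\hat P_i).
\end{aligned}\tag{5}$$

It gives gains $K+L=(W+Y)Z^{-1}$ and $M+O=\hat P^{-1}(\hat W+\hat Y)$ that satisfy (3). With $P=Z^{-1}$, condition (4) is equivalent to $\operatorname{He}F(t)\preceq0$ and $\operatorname{He}\hat F(t)\preceq0$.

**Assumption 1.** The plant matrices are continuously differentiable, with $\|\dot A\|\le a$, $\|\dot B\|\le b$, $\|\dot C\|\le c$ and $\|\dot H\|\le h$.

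Under this assumption, the switching rule of [1, Theorem 3] is

$$T_k=\frac12\min\left\{\frac{-\lambda_{\max}(\operatorname{He}F(t_k))}{(a+h)\|Z\|+b\|W+Y\|},\ \frac{-\lambda_{\max}(\operatorname{He}\hat F(t_k))}{(a+h)\|\hat P\|+c\|\hat W+\hat Y\|}\right\}.\tag{6}$$

To compare networks of different sizes, we fix a constant $\Lambda\ge1$.

**Assumption 2.** The numbers $n_i,\kappa_i,\mu_i,\beta_i$ and the norms of $A+H$, $B$, $C$, $Z$, $\hat P$ are at most $\Lambda$.

**Assumption 3.** $\|B_i(t)^+\|\le\Lambda$ and $\|C_i(t)^+\|\le\Lambda$ for all $i$ and $t$.

Assumption 3 allows underactuated and partially measured subsystems. It excludes only small nonzero singular values.

With unit gain bounds and fixed derivative bounds, [1, Corollary 1] guarantees updating times of order $\gamma/N^2$. Rule (6) itself guarantees order $\gamma/D$, because then $\|Y\|,\|\hat Y\|\le\Lambda D$.

## III. Longer Updating Times on the Same Control Network

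Rule (6) loses a factor $D$ through the term $(B(t)-B(t_k))Y$. To absorb this term, one would like to add damping proportional to $Y^TY$. That matrix, however, generally needs new links and violates (3). The following lemma replaces it by a matrix that the existing links can carry.

**Lemma 1.** Let $B$ be block diagonal with $n_i,\|B_i\|,\|B_i^+\|\le\Lambda$, and put $R(V)=-\operatorname{He}(BV)$. Let $Q=Q^T$ with $\|Q\|\le q$. Let $Y$ have zero diagonal blocks and at most $D$ nonzero blocks in each block column. Suppose that $Q+R(Y)\succeq\gamma I$ with $\gamma>0$. Then there is a matrix $V$ such that

$$\|V_{ij}\|\le\|Y_{ij}\|\ \text{ for all }i,j,\qquad Q+R(V)\succeq\frac\gamma4I+\frac{\gamma}{\chi D}V^TV,\tag{7}$$

where $\chi=96q^2\Lambda^9$.

*Proof:* The diagonal blocks of $R(Y)$ vanish, so $\gamma\le q$. The matrix $G=qI+R(Y)$ is positive semidefinite, with $G_{ii}=qI$. By the Cauchy–Schwarz inequality,

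$$\|(Gz)_i\|^2\le q\,z^TGz\quad\text{for all }z\text{ and }i.\tag{8}$$

Let $\Pi_i=B_iB_i^+$ and $\Pi=\operatorname{diag}(\Pi_i)$.

*Step 1: removing cancellation between opposite links.* We modify $Y$ without changing $G$ and without increasing the norm of any block. First replace $Y_{ij}$ by $B_i^+B_iY_{ij}$. Next, if $\|Y_{ij}\|$ and $\|Y_{ji}\|$ both exceed $\Lambda\|G_{ij}\|$, replace these two blocks by

$$-B_i^+G_{ij}(I-\tfrac12\Pi_j)\quad\text{and}\quad-B_j^+G_{ji}(I-\tfrac12\Pi_i).$$

Both have norm at most $\Lambda\|G_{ij}\|$. They produce the block $\Pi_iG_{ij}+G_{ij}\Pi_j-\Pi_iG_{ij}\Pi_j$. This equals $G_{ij}$, because $(I-\Pi_i)G_{ij}(I-\Pi_j)=0$.

Now each pair has a block, say $Y_{ji}$, of norm at most $\Lambda\|G_{ij}\|$. The other block is $Y_{ij}=-B_i^+(G_{ij}+Y_{ji}^TB_j^T)$. We may therefore assume that

$$Y=B^+BY,\qquad\|Y_{ij}\|\le2\Lambda^3\|G_{ij}\|\quad(i\ne j).\tag{9}$$

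Let $\mathcal V$ be the compact convex set of all $V$ with $\|V_{ij}\|\le\|Y_{ij}\|$ for all $i,j$.

*Step 2: a damping matrix on the existing links.* Let $\mathcal I_i=\{j:Y_{ij}\ne0\}$. For $j\in\mathcal I_i$, put $\rho_{ij}=\|G_{ij}\|_F$, which is positive by (9). Define a symmetric matrix $\Gamma^i$ by

$$\Gamma^i_{jl}=\frac{\operatorname{tr}(G_{ij}G_{jl}G_{li})}{\rho_{ij}^2\rho_{il}^2},\qquad j,l\in\mathcal I_i.$$

Given scalars $s_j$, let $U$ be the block column with blocks $s_jG_{ji}/\rho_{ij}^2$ for $j\in\mathcal I_i$ and zero elsewhere. Applying (8) to each column of $U$ gives

$$s^T\Gamma^is=\operatorname{tr}(U^TGU)\ge\frac{\|(GU)_i\|_F^2}{q}\ge\frac{(\operatorname{tr}(GU)_i)^2}{q\Lambda}=\frac{(\sum_js_j)^2}{q\Lambda}.$$

Thus $\Gamma^i\succeq J/(q\Lambda)$. For $V\in\mathcal V$, define the symmetric block matrix

$$\Sigma(V)_{jl}=\sum_{i:\ j,l\in\mathcal I_i}\Gamma^i_{jl}\,\Pi_jV_{ij}^TV_{il}\Pi_l.$$

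Take the trace inner product of $\Gamma^i-J/(q\Lambda)$ with the Gram matrix of the vectors $V_{ij}\Pi_jx_j$, and sum over $i$. This gives

$$x^T\Sigma(V)x\ge\frac{\|V\Pi x\|^2}{q\Lambda}.\tag{10}$$

Moreover, $|\Gamma^i_{jl}|\le\|G_{jl}\|/(\rho_{ij}\rho_{il})$, and each $j$ lies in at most $D$ of the sets $\mathcal I_i$. By (9),

$$\|\Sigma(V)_{jl}\|\le4\Lambda^6D\,\|G_{jl}\|\quad\text{for all }j,l.\tag{11}$$

*Step 3: realizing the damping.* Order each pair of distinct indices as $(j,l)$ with $\|Y_{jl}\|\ge\|Y_{lj}\|$. Then $\|G_{jl}\|\le2\Lambda\|Y_{jl}\|$. With $\tau=1/(8\Lambda^8D)$, set

$$\Psi(V)_{jl}=-\tau B_j^+\Sigma(V)_{jl},$$

and set all other blocks of $\Psi(V)$ to zero. By (11), $\Psi(V)\in\mathcal V$.

The matrices $R(\Psi(V))$ and $\tau\Sigma(V)$ have the same off-diagonal blocks. The diagonal blocks of the first are zero, and those of the second have norm at most $q$. Hence

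$$R(\Psi(V))\succeq\tau\Sigma(V)-qI.$$

Let $\theta=\gamma/(6q)$. The continuous map $V\mapsto(1-\theta)Y+\theta\Psi(V)$ sends $\mathcal V$ into itself. By Brouwer's theorem it has a fixed point $V$. For this $V$, (10) gives

$$\begin{aligned}
Q+R(V)&=(1-\theta)(Q+R(Y))+\theta Q+\theta R(\Psi(V))\\
&\succeq(\gamma-3\theta q)I+\theta\tau\Sigma(V)\ \succeq\ \frac\gamma2I+\frac{2\gamma}{\chi D}\Pi V^TV\Pi.
\end{aligned}\tag{12}$$

*Step 4: unactuated directions.* Let $z=(I-\Pi)x$. Then $\Psi(V)z=0$, so $Vz=(1-\theta)Yz$. Let $z^i$ agree with $z$ on $\mathcal I_i$ and vanish elsewhere. Since $B^Tz^i=0$ and $i\notin\mathcal I_i$,

$$(z^i)^TGz^i=q\|z^i\|^2,\qquad(Gz^i)_i=-B_i(Yz)_i.$$

By (8) and (9), $\|(Yz)_i\|\le\Lambda q\|z^i\|$. Since $\sum_i\|z^i\|^2\le D\|x\|^2$, we obtain

$$\|Vx\|^2\le2\|V\Pi x\|^2+2\Lambda^2q^2D\|x\|^2.$$

Together with (12) and $2\Lambda^2q^2/\chi\le1/4$, this proves (7). ∎

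**Theorem 1.** Let Assumptions 1–3 hold. Consider a feasible point at $t_k$ with margin $\gamma$ and degree at most $D$. Then $Y,\hat Y$ can be replaced by matrices $V,\hat V$ with

$$\|V_{ij}\|\le\|Y_{ij}\|,\qquad\|\hat V_{ij}\|\le\|\hat Y_{ij}\|,$$

so that the resulting gains satisfy (3) and are certified on $[t_k,t_k+T_k]$ by the same $Z^{-1},\hat P,\boldsymbol\beta$, where

$$T_k=\frac{\gamma}{4\sqrt\chi\,\big(a+h+(b+c)\sqrt D\big)}.\tag{13}$$

The constant $\chi$ depends only on $\Lambda$. No link is added, and the local gains are unchanged.

*Proof:* Apply Lemma 1 at time $t_k$ to

$$Q=-\operatorname{He}[(A+H+\boldsymbol\beta)Z+BW].$$

Since $\|W\|\le\Lambda^2$, we may take $q=6\Lambda^3$. The norm constraints in (5) remain valid for $V$, so (3) holds.

Form $F(t)$ with $V$ in place of $Y$. For $|t-t_k|\le T_k$ and $\|x\|=1$, Assumption 1 and (7) give

$$\begin{aligned}
-x^T\operatorname{He}F(t)\,x&\ge\frac\gamma4+\frac\gamma{\chi D}\|Vx\|^2-2bT_k\|Vx\|-2\Lambda^2(a+h+b)T_k\\
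&\ge\frac\gamma4-\frac{\chi Db^2T_k^2}{\gamma}-2\Lambda^2(a+h+b)T_k.
\end{aligned}$$

By (13), each of the last two terms has absolute value at most $\gamma/16$. Hence $\operatorname{He}F(t)\preceq-\gamma I/8$.

For the observer, apply the same argument to $(A+H)^T,C^T,\hat P,\hat W^T,\hat Y^T$. ∎

By a Schur complement, (7) is a system of LMIs in $V$. The retuning therefore takes one convex problem for the controller and one for the observer. It can follow any method of link selection.

**Corollary 1.** Let Assumptions 1–3 hold, and fix $\boldsymbol\beta\succ0$ and $\gamma>0$. Suppose that at the times generated by (13) there are feasible points with $Z_k$ nondecreasing and with $\hat P_k$ nonincreasing and uniformly positive definite, as required in [1]. Then the retuned gains make (2) globally asymptotically stable, and

$$\inf_kT_k\ge\frac{\gamma}{4\sqrt\chi\,\big(a+h+(b+c)\sqrt N\big)}.$$

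*Proof:* We may take $D\le N$, and the retuning does not change $Z_k$ or $\hat P_k$. Apply [1, Theorem 2]. ∎

## IV. Lower Bounds on Links and Updating Rates

Call a simple 3-regular graph an *expander* if the second smallest eigenvalue of its Laplacian $\mathcal L$ is at least $1/6$. By Friedman's theorem [12], the second largest adjacency eigenvalue of a random 3-regular graph is at most $2\sqrt2+o(1)$ with probability tending to one. Since $3-2\sqrt2>1/6$, expanders exist for all large even $N$.

Throughout this section the plant network is an expander, and $i\sim j$ denotes adjacency. An ordered pair of distinct nonadjacent subsystems is *remote*. There are $N^2-4N$ remote pairs.

Every feasible point exhibited below has $Z=\hat P=I$. It therefore also meets the monotonicity conditions of [1].

**Lemma 2.** Let $\eta>0$, $p_i>0$ and $m_{ij}\in\mathbb R$. Put $E_{ij}=m_{ij}\sqrt{p_i/p_j}$ and $\Phi=\frac12\operatorname{He}E$. Suppose that

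$$\Phi\succeq0,\qquad m_{ii}\le1+\eta,\qquad m_{ij}\ge1\ \text{ whenever }i\sim j.$$

Then

$$m_{ii}\ge1-\eta,\qquad\operatorname{tr}(\Pi_0\Phi)\le18\eta N,\qquad\sum_{\text{remote}}\Phi_{ij}\ge(1-18\eta)N^2-4N.\tag{14}$$

If also $|m_{ij}|\le1$ on all remote pairs, then $E_{ij}\ge1/2$ on at least $(1-360\eta)N^2-4N$ remote pairs.

*Proof:* Put $\phi_i=\frac12\ln p_i$. For $i\sim j$,

$$\Phi_{ij}\ge\cosh(\phi_i-\phi_j)\ge1+\tfrac12(\phi_i-\phi_j)^2.\tag{15}$$

Hence $m_{ii}m_{jj}\ge1$, and so $m_{ii}\ge1/(1+\eta)\ge1-\eta$.

Raise every diagonal entry of $\Phi$ to $1+\eta$. The result is the Gram matrix of some vectors $z_i$, with $\|z_i-z_j\|^2=2(1+\eta-\Phi_{ij})$ for $i\ne j$. Let $f_i=(z_i,\phi_i)$, and let $\bar f$ be the mean of the $f_i$. By (15), $\|f_i-f_j\|^2\le2\eta$ on each of the $3N/2$ edges. The spectral gap, applied to each coordinate, gives

$$\sum_i\|f_i-\bar f\|^2\le18\eta N,\qquad\sum_{i,j}\|f_i-f_j\|^2\le36\eta N^2.$$

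The first sum bounds $\operatorname{tr}(\Pi_0\Phi)$. The second gives the last claim in (14), because $\Phi_{ij}\ge1-\frac12\|f_i-f_j\|^2$ for $i\ne j$.

Finally, at most $360\eta N^2$ pairs have $\|f_i-f_j\|^2>1/10$. On every other remote pair, $|m_{ji}|\le1$ implies

$$E_{ij}=2\Phi_{ij}-E_{ji}\ge1.9-\exp(1/\sqrt{10})>\tfrac12.\qquad∎$$

The first consequence concerns a time-invariant plant.

**Theorem 2.** Let $\delta>0$. Take scalar subsystems with $A_i=-\delta$, $B_i=C_i=1$ and $H_{ij}=-2$ for $i\sim j$. Let every bound in (3) equal one. Then (5) is feasible with $\gamma=\delta$ and $\beta_i=\delta/2$. However, all certified gains satisfying (3) use at least

$$(1-360\delta)N^2-4N$$

links outside the plant network.

*Proof:* Take $K_i=M_i=-1$. Take $L_{ij}=O_{ij}=1$ for $i\sim j$, and $L_{ij}=O_{ij}=-1$ on remote pairs. Then $\mathcal A=\hat{\mathcal A}=-\delta I-J$, which proves feasibility.

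Conversely, suppose that $P=\operatorname{diag}(p_i)$ satisfies (4) for some gains within the bounds. Lemma 2 applies to $m_{ij}=-\mathcal A_{ij}$ with $\eta=\delta$. On remote pairs $m_{ij}=-L_{ij}$, so $E_{ij}\ge1/2$ implies $L_{ij}\ne0$. ∎

For $\delta=10^{-5}$ and $N\ge625$, this is at least 99% of all possible links.

Next we let the actuated direction turn. Fix $0<b\le1$ and put

$$v(t)=\begin{bmatrix}\cos bt\\ \sin bt\end{bmatrix},\qquad\Omega=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

Consider the plant

$$A_i=-\delta I+2\Omega,\qquad B_i=C_i^T=v(t),\qquad H_{ij}=-2v(t)v(t)^T\quad(i\sim j).\tag{16}$$

For $\delta\le1$, it satisfies the conditions on the plant in Assumptions 1–3, with $a=0$, $c=b$, $h=6b$ and $\Lambda=9$. Each subsystem is completely controllable and observable, because neither $A_iv-\dot v$ nor $A_i^Tv+\dot v$ is parallel to $v$.

We use the gain bounds

$$\kappa_i=\mu_i=1,\qquad\iota_{ij}=\omega_{ij}=1+\Theta_{ij},\tag{17}$$

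with one of two skew-symmetric matrices $\Theta$.

- *Unit bounds:* $\Theta=0$.
- *One-way bounds:* $\Theta_{ij}=\pm1$ on remote pairs, $\Theta_{ij}=0$ otherwise, and $\|\Theta\|\le2\sqrt N$.

One-way bounds exist for $N\ge27$ by the classical doubling construction of skew Hadamard matrices. Let

$$S_1=0,\qquad S_{2m}=\begin{bmatrix}S_m&S_m+I\\S_m-I&-S_m\end{bmatrix}.$$

By induction, $S_m$ is skew-symmetric, its off-diagonal entries are $\pm1$, and $S_m^2=-(m-1)I$. Choose a power of two with $N\le m<2N$. Take a principal submatrix of order $N$ and set its entries on plant edges to zero. The norm is at most $\sqrt{2N}+3\le2\sqrt N$.

**Theorem 3.** Let $0<\delta\le1/1500$ and $N\ge17/\delta$. For (16) and (17), conditions (5) are feasible at every time, with $\gamma=\delta$ and $\beta_i=\delta/2$. If constant gains satisfying (3) are certified on an interval of length $T$, then

$$T\le\frac{320\sqrt\delta}{b\sqrt N}\quad\text{for unit bounds},\qquad T\le\frac{2000\,\delta}{b\sqrt N}\quad\text{for one-way bounds}.$$

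With unit bounds, these gains also use at least $(1-720\delta)N^2-4N$ links.

*Proof:* At a given time, take $K_i=-v^T$. Take $L_{ij}=v^T$ for $i\sim j$, and $L_{ij}=-(1+\Theta_{ij})v^T$ on remote pairs. Let $M_i=K_i^T$ and $O_{ij}=L_{ij}^T$. Then

$$\operatorname{He}\mathcal A=\operatorname{He}\hat{\mathcal A}=-2\delta I-2J\otimes vv^T,$$

which proves feasibility.

Now suppose that constant gains satisfy (3) and that $\operatorname{He}(P\mathcal A(t))\preceq0$ on the interval.

*Step 1: each $P_i$ has condition number at most 9.* Rotate coordinates so that $P_i$ is a multiple of $\operatorname{diag}(1,r)$ with $0<r\le1$. Let $d_{11},d_{12},d_{21},d_{22}$ be the entries of $\mathcal A_{ii}=-\delta I+2\Omega+vK_i$. Since $\|vK_i\|\le1$,

$$|d_{12}|\ge1,\qquad|d_{21}|\le3,\qquad|d_{11}+d_{22}|\le2.$$

The determinant of $\operatorname{He}(P_i\mathcal A_{ii})$ is nonnegative, so

$$(d_{12}+rd_{21})^2\le4rd_{11}d_{22}\le4r.$$

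Hence $1-3r\le2\sqrt r$, which gives $r\ge1/9$.

*Step 2: constraints at one time.* Fix $t$. Put $p_i=v^TP_iv$ and $g_i=v/\sqrt{p_i}$. Complete $g_i$ to a basis $(g_i,w_i)$ that is orthonormal for the inner product defined by $P_i$. Define

$$m_{ij}=-v^TP_i\mathcal A_{ij}v/p_i,\qquad s_i=-w_i^TP_i\mathcal A_{ii}w_i,$$

and form $E$ and $\Phi$ as in Lemma 2.

For $j\ne i$, the range of $\mathcal A_{ij}$ lies in the span of $v$, so $w_i^TP_i\mathcal A_{ij}=0$. Writing $x_i=\xi_ig_i+\zeta_iw_i$, we obtain

$$0\le-x^TP\mathcal Ax=\xi^T\Phi\xi+\xi^TX\zeta+\sum_is_i\zeta_i^2\tag{18}$$

for an $N\times N$ matrix $X$. On remote pairs,

$$E_{ij}=-\sqrt{p_i}\,L_{ij}g_j,\qquad X_{ij}=-\sqrt{p_i}\,L_{ij}w_j.\tag{19}$$

By (18), $\Phi\succeq0$ and $s_i\ge0$. Also,

$$m_{ii}+s_i=-\operatorname{tr}\mathcal A_{ii}\le1+2\delta,\qquad m_{ij}=2-L_{ij}v\ge1\quad(i\sim j).$$

Thus Lemma 2 applies with $\eta=2\delta$. With unit bounds, $|m_{ij}|=|L_{ij}v|\le1$ on remote pairs, and the link count follows.

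For either choice of bounds, $m_{ii}\ge1-2\delta$ gives $s_i\le4\delta$. Setting $\zeta=-X^T\xi/(8\delta)$ in (18) then gives $XX^T\preceq16\delta\Phi$. By (14),

$$\|X\|_F^2\le17\delta N,\qquad\|\Pi_0X\|_F^2\le576\delta^2N.$$

The matrix $(I-\Pi_0)X$ has rank at most one. Since $N\ge17/\delta$,

$$\|X\|_*\le\|X\|_F+\sqrt N\,\|\Pi_0X\|_F\le25\delta N.\tag{20}$$

*Step 3: comparing two times.* Let $t'$ be another time in the interval with $\sigma=|\sin b(t'-t)|>0$. Mark its quantities with primes. Write $w_j'=\alpha_jg_j+\psi_jw_j$, so that $\alpha_j^2+\psi_j^2=1$.

The number $|\alpha_j|$ is the sine of the angle between $v(t)$ and $v(t')$ in the inner product defined by $P_j$. By Step 1,

$$|\alpha_j|=\sigma\sqrt{\frac{\det P_j}{p_jp_j'}}\ge\frac\sigma3,\qquad\sqrt{p_i/p_i'}\le3.$$

The gains are the same at both times. By (19), $E$ therefore agrees on remote pairs with

$$\Xi=\Big(\operatorname{diag}\big(\sqrt{p_i/p_i'}\big)X'-X\operatorname{diag}(\psi_j)\Big)\operatorname{diag}(\alpha_j)^{-1}.$$

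Step 2 applies at both times, so

$$\|\Xi\|_F\le\frac{12\sqrt{17\delta N}}\sigma,\qquad\|\Xi\|_*\le\frac{300\,\delta N}\sigma.\tag{21}$$

*Step 4: $\Xi$ is large.* With unit bounds, Lemma 2 gives at least $N^2/4$ remote entries that are at least $1/2$. Thus $\|\Xi\|_F\ge N/4$, and (21) gives $\sigma\le200\sqrt{\delta/N}$.

With one-way bounds, $E_{ij}=0$ whenever $\Theta_{ij}=-1$. By (14),

$$2\sqrt N\,\|\Xi\|_*\ge\sum_{i,j}\Theta_{ij}\Xi_{ij}=\sum_{\text{remote}}E_{ij}=\sum_{\text{remote}}\Phi_{ij}\ge\frac{N^2}2.$$

Now (21) gives $\sigma\le1200\,\delta/\sqrt N$.

Each bound on $\sigma$ is less than one and holds for all $t,t'$ in the interval. Therefore $bT\le\pi/2$, and $bT\le\frac\pi2\sin bT$ completes the proof. ∎

Theorem 1 gives an updating time of order $\gamma/(b\sqrt N)$ for plant (16). With one-way bounds, Theorem 3 matches this up to an absolute constant, simultaneously in $\gamma$, $b$ and $N$. With unit bounds, it matches the dependence on $b$ and $N$.

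The proof concerns a single interval and allows any block-diagonal $P\succ0$. Thus the limit cannot be avoided by relaxing the monotonicity conditions of [1] or its convex approximation of (3).

The last theorem shows that Assumption 3 cannot be dropped. Its lower bound involves no Lyapunov function.

**Theorem 4.** Let $v(t)=[\cos Nt,\ \sin Nt]^T$. Take scalar states, unit gain bounds, and

$$A+H=\tfrac1{100}I-\mathcal L,\qquad B_i(t)=C_i(t)^T=\frac{v(t)^T}{50N}.$$

1. At every time there is a feasible point with $\gamma=1/100$ and $\beta_i=1/200$, for which rule (6) gives $T_k=1/(4N)$. Assumptions 1 and 2 hold with constants independent of $N$.
2. Suppose that piecewise constant gains satisfy (3) and make (2) asymptotically stable. Then, for all large $T$, they switch at least $NT/8-1$ times in $[0,T]$. Their average number of links on $[0,T]$ is at least $N^2/4-N$.

*Proof:* Take all $K_i,L_{ij}$ equal to $-v(t_k)$ and all $M_i,O_{ij}$ equal to $-v(t_k)^T$. At time $t_k$,

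$$\mathcal A=\hat{\mathcal A}=\tfrac1{100}I-\mathcal L-\tfrac1{50N}J,$$

whose largest eigenvalue is $-1/100$. Also $a=h=0$, $b=c=1/50$, and $\|W+Y\|=\|\hat W+\hat Y\|=N$. This proves part 1.

For part 2, put $U(t)=K(t)+L(t)$ and $\Delta=BU$. Every entry of $\Delta$ has absolute value at most $1/(50N)$, so $\|\Delta\|\le1/50$. Start with $e(0)=0$ and $x(0)=\mathbf 1/\sqrt N$. Then $e\equiv0$. Write $x=\xi\mathbf 1/\sqrt N+z$ with $z\perp\mathbf 1$.

Whenever $\|z\|=\xi/4>0$, the spectral gap gives

$$\frac d{dt}\Big(\|z\|-\frac\xi4\Big)\le\Big(-\frac1{24}+\frac1{50}\cdot\frac{25}{16}\Big)\xi<0,$$

with one-sided derivatives at switching times. Since $x$ never vanishes, it follows that $\xi>0$ and $\|z\|\le\xi/4$ at all times. Hence

$$\frac{\dot\xi}\xi\ge\frac1{200}+\frac1{50N^2}\sum_{i,j}v(t)^TU_{ij}(t).$$

Stability gives $\xi(T)\le1$ for all large $T$, and therefore

$$\sum_{i,j}\left|\int_0^Tv(t)^TU_{ij}(t)\,dt\right|\ge\frac{N^2T}4.\tag{22}$$

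On any interval where $U_{ij}$ is constant, the integral of $v^TU_{ij}$ has absolute value at most $2/N$. With $\nu$ switches, the left side of (22) is thus at most $2N(\nu+1)$. This gives $\nu\ge NT/8-1$.

The left side is also at most $\int_0^T(N+\ell(t))\,dt$, where $\ell(t)$ is the number of links. This gives the bound on the average. ∎

## V. Numerical Example

Links outside the plant network can be necessary already for a chain of three subsystems, which is the topology of the example in [1]. Take $B=C=I$, unit gain bounds, and

$$A+H=\begin{bmatrix}-0.1&-2&0\\-2&-0.1&-2\\0&-2&-0.1\end{bmatrix}.$$

The gains

$$K+L=M+O=\begin{bmatrix}-1&1&-1\\1&-1&1\\-1&1&-1\end{bmatrix}$$

give $\mathcal A=\hat{\mathcal A}=-0.1I-J$. Thus (5) holds with $\gamma=0.1$ and $\beta_i=0.05$.

Now impose $L_{13}=L_{31}=0$, as the algorithm of [1] does. Let the other gains vary arbitrarily in time within their bounds, and take $e(0)=0$.

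The vector $z=(x_1,-x_2,x_3)$ obeys a linear system whose diagonal entries are at least $-1.1$. Its entries on the plant edges are at least $1$, and its remaining entries are zero. The nonnegative orthant is therefore invariant, and on it

$$\frac d{dt}\big(z_1+\sqrt2z_2+z_3\big)\ge(\sqrt2-1.1)\big(z_1+\sqrt2z_2+z_3\big).$$

So no choice of gains within the bounds stabilizes this plant using only the links of the plant network.

## VI. Concluding Remarks

We have found the worst-case order of the updating time in the framework of [1]. Under Assumptions 1–3 with fixed constants, it is $\gamma/\sqrt D$ for piecewise constant block-diagonal certificates. A convex retuning attains this order on the control network already chosen. Without Assumption 3, and with unit gain bounds and a fixed margin, the order is $1/N$ for stabilization itself. In both settings a plant network of degree three can force quadratically many links.

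Theorems 2 and 3 are limits of the certificate (4). They do not exclude sparser or slower designs whose stability is proved with coupled or continuously varying Lyapunov matrices. We have not optimized the constants. With unit gain bounds, our results also leave the worst-case dependence on the margin between $\gamma$ and $\sqrt\gamma$.
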